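\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\title{Feedback Gains for Gaussian Multiple-Access Channels with One Bit per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback gain of Gaussian multiple-access channels is shown to survive when every user has only one bit to send. The number of users grows linearly with the block length, the feedback is noiseless, the expected power is constrained, and all bits must be decoded with probability tending to one. At every total power, one-bit users exceed the sum-rate that arbitrarily long messages achieve without feedback. They obtain all but a vanishing fraction of the long-message feedback gain as the power tends to zero, and their gap to the long-message feedback capacity vanishes as the power tends to infinity. For a fixed power and $b$ bits per user, the gap is $O(1/b)$.
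\end{abstract}

\section{Introduction}
\label{sec:introduction}
Suppose $K$ users share a Gaussian multiple-access channel (MAC) whose output at time $i$ is
\begin{align}
  Y_i = Z_i + \sum_{k=1}^K X_{k,i}, \quad i=1,\dots,n
\end{align}
where the $Z_i$ are independent, circularly-symmetric, complex Gaussian variables of variance one. The messages $W_1,\dots,W_K$ are independent and uniform. The feedback is noiseless, so that $X_{k,i}$ is a function of $W_k$ and $Y_1,\dots,Y_{i-1}$. As in~\cite{Kramer21}, the symbol $\pi$ denotes the total power, and we require
\begin{align} \label{eq:power}
  \frac{1}{n}\sum_{i=1}^n \E{|X_{k,i}|^2} \le \frac{\pi}{K}, \quad k=1,\dots,K
\end{align}
where the expectation is over the messages and the noise. Rates are in nats.

The classic theory fixes $K$ and lets the messages grow with $n$. The sum-rate capacity without feedback is then $C(\pi)=\ln(1+\pi)$, and Thomas~\cite{Thomas87} proved that feedback gains no more than a factor of two. The sum-rate capacity with feedback is due to Ozarow~\cite{Ozarow84} for $K=2$. For larger $K$, it follows from the code of Kramer~\cite{Kramer02} and the converse of Sula et al.~\cite{Sula20}. Kramer~\cite{Kramer21} showed that its supremum over $K$ is approached as $K\to\infty$. We write this supremum as $C_{\text{FB}}(\pi)=\ln(1+\pi\lambda^*)$. The equation for the power gain $\lambda^*$ in~\cite{Kramer21} says that $C_{\text{FB}}(\pi)$ is the positive solution $R$ of
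\begin{align} \label{eq:CFB}
  \pi = \frac{(e^R-1)(1-e^{-R})}{R}.
\end{align}
The factor $F(\pi)=C_{\text{FB}}(\pi)/C(\pi)$ peaks at approximately 1.537 near $\pi=5.38$~\cite{Kramer21}. Equation \eqref{eq:CFB} also gives
\begin{align} \label{eq:CFB-limits}
  C_{\text{FB}}(\pi) = \begin{cases}
    \pi - \pi^3/12 + O(\pi^5), & \pi\to0 \\
    \ln\pi + \ln\ln\pi + o(1), & \pi\to\infty.
  \end{cases}
\end{align}

These results let $n\to\infty$ before $K\to\infty$, and the code in~\cite{Kramer02} refines the estimate of each message point indefinitely. The devices of a massive network, however, may have only a few bits each. This paper asks whether the feedback gain needs long messages. Let every message have $b$ bits, where $b$ is fixed. We call $R$ achievable if there are codes satisfying \eqref{eq:power} for which
\begin{align}
  K\to\infty, \qquad \frac{K b\ln 2}{n}\to R, \qquad \Pr[\text{some message is decoded wrongly}]\to0.
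\end{align}
Let $C_b(\pi)$ be the supremum of these $R$, and let $F_b(\pi)=C_b(\pi)/C(\pi)$.

Chen et al.~\cite{Chen17} studied MACs where $K$ grows with $n$, and Polyanskiy~\cite{Polyanskiy17} studied linear growth with a fixed payload. Without feedback, no positive rate is achievable in the above sense. The reason is that each user has bounded energy, so its error probability stays away from zero even if the other messages are known. That literature therefore permits a fixed error probability per user, see~\cite{Zadik19,Hsieh22}. The closest result with feedback seems to be that of Polyanskiy et al.~\cite{PPV11}: a single user can send one bit without error with the minimal energy $\ln 2$. Their code may use the channel arbitrarily often, so it describes the limit of zero spectral efficiency.

Sec.~\ref{sec:gains} shows that one bit per user suffices for a feedback gain at every power, i.e.,
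\begin{align} \label{eq:main1}
  C(\pi) < C_1(\pi) \le C_{\text{FB}}(\pi), \quad \pi>0
\end{align}
and that one bit is asymptotically as good as a long message at both ends of the power range:
\begin{align} \label{eq:main2}
  C_{\text{FB}}(\pi)-C_1(\pi) = \begin{cases}
    O\left(\pi^3\ln(1/\pi)\right), & \pi\to0 \\
    o(1), & \pi\to\infty.
  \end{cases}
\end{align}
For comparison, the full gain $C_{\text{FB}}-C$ behaves as $\pi^2/2$ and $\ln\ln\pi$ in these two limits. We further bound $F_b$ for all $b$ and $\pi$, which gives $F_{100}(5.38)\ge1.48$. We do not determine $C_b(\pi)$ exactly at a fixed $\pi$. Sec.~\ref{sec:conclusions} discusses this problem, and the appendices contain the two longer proofs.

\section{Feedback Gains}
\label{sec:gains}
All our codes are built for the real channel $Y=Z+\sum_k X_k$ with a standard Gaussian $Z$. After scaling by $\sqrt2$, the real and imaginary parts of the complex MAC are two such channels of total power $\pi$, and we assign half of the users to each.

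A \emph{protocol} for the real channel consists of feedback encoders for a finite number $K$ of $b$-bit users, and a stopping time that is determined by the outputs. Let $n<\infty$ be its expected length, let $\mathcal{E}$ be its expected energy summed over the users, and let $H$ be the entropy of the messages conditioned on all its outputs. A protocol need not decode the messages, because the remaining entropy can be delivered at the Shannon rate.

\smallskip\noindent\emph{Completion bound: Consider a protocol and numbers $n',S>0$ that satisfy}
\begin{align} \label{eq:conditions}
  \frac{n'}{2}\ln(1+S) \ge H, \qquad \mathcal{E}+n'S \le (n+n')\pi.
\end{align}
\emph{Then we have}
\begin{align} \label{eq:completion}
  C_b(\pi) \ge \frac{2Kb\ln2}{n+n'}.
\end{align}
Appendix~\ref{app:completion} proves this bound. For example, the empty protocol gives $C_b\ge C$. We mostly choose $S=\pi$, which gives
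\begin{align} \label{eq:completion2}
  C_b(\pi) \ge \frac{2Kb\ln2}{n+2H/C(\pi)} \quad \text{if } \mathcal{E}\le n\pi.
\end{align}

We also use a real form of the estimate correction in~\cite{Ozarow84,Kramer02}. Let $L$ be a power of two and let $h_1,\dots,h_L\in\mathbb{R}^L$ be orthonormal vectors with entries $\pm1/\sqrt L$. Suppose $L$ users hold independent variables $\theta_k$ of mean zero and variance one. In a \emph{step} with mode $j$ and gain $a$, user $k$ sends $\sqrt a\,h_{j,k}(\theta_k-\hat\theta_k)$, where $\hat\theta$ is the linear minimum mean-square error (MMSE) estimate from the preceding steps. The receiver knows $\hat\theta$, so it effectively observes $\sqrt a\,h_j^T\theta+Z$.

Let $p_l-1$ be the sum of the gains spent so far on mode $l$. The error covariance is $\sum_l h_lh_l^T/p_l$, and the next step has the expected energy
\begin{align} \label{eq:step}
  \frac{a}{L}\sum_{l=1}^L\frac{1}{p_l}.
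\end{align}
If $p_l=1+\gamma$ for all $l$, then a rotation shows that the outputs are equivalent to the separate observations
\begin{align} \label{eq:parallel}
  \sqrt\gamma\,\theta_k+Z'_k, \quad k=1,\dots,L
\end{align}
with independent standard Gaussian $Z'_k$. If $p_l\ge1+\gamma$ for all $l$, then the outputs are at least as informative as \eqref{eq:parallel}.

\subsection*{Properties of $C_b(\pi)$}
The following properties hold for all $b\ge1$ and $\pi>0$:
\begin{enumerate}
\item \label{prop:order} $C_1(\pi)\le C_b(\pi)\le C_{\text{FB}}(\pi)$;
\item \label{prop:b} the gain factor satisfies
\begin{align} \label{eq:Fb}
  \frac{1}{F_b(\pi)} \le \frac{1}{F(\pi)} + \frac{C(\pi)+1.05}{2b\ln2}.
\end{align}
\end{enumerate}
The first inequality of Property~\ref{prop:order} follows by using a one-bit code $b$ times. For the second, view a given code as one use of a memoryless MAC with inputs $W_1,\dots,W_K$ and output $Y^n$. Outer codes with independent uniform letters achieve the sum-rate $I(W_1,\dots,W_K;Y^n)/n$ in the classic sense. By the law of large numbers, they can be chosen to violate \eqref{eq:power} by an arbitrarily small amount. This sum-rate is thus at most $C_{\text{FB}}(\pi)$, and Fano's inequality completes the proof.

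For Property~\ref{prop:b}, map each message to one of $2^b$ equally spaced points $\theta_k$ with mean zero and variance one. The spacing is $\sqrt{12/\gamma}$ where $\gamma=4^b-1$. Fix $0<R<C_{\text{FB}}(\pi)$, visit the modes cyclically, and let step $i$ raise the $p$-value of its mode to $e^{Ri/L}$. Before step $i$, the $p$-values are $\max\{1,e^{R(i-l)/L}\}$, $l=1,\dots,L$, and the current mode has $l=L$. The gain is therefore at most $e^{Ri/L}(1-e^{-R})$, and \eqref{eq:step} is at most
\begin{align}
  \frac{1-e^{-R}}{L}\sum_{l=1}^L e^{Rl/L}.
\end{align}
As $L\to\infty$, this expression tends to the right-hand side of \eqref{eq:CFB}, which is less than $\pi$ for our $R$.

After $n=L+\lceil 2Lb\ln2/R\rceil$ steps, we have $p_l\ge1+\gamma$ for all $l$. In units of the spacing, the noise in \eqref{eq:parallel} has variance $1/12$. Now add a uniform dither of unit width to the message index, as in~\cite{OzarowWyner90}. The conditional entropy of the index is then at most the differential entropy of a Gaussian variable of variance $1/6$, which is less than $0.525$. We thus have $H\le0.525L$. Inserting into \eqref{eq:completion2}, and letting $L\to\infty$ and then $R\to C_{\text{FB}}(\pi)$, gives \eqref{eq:Fb}.

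Property~\ref{prop:b} implies $C_{\text{FB}}-C_b=O(1/b)$ for fixed $\pi$. At $\pi=5.38$, it gives $F_{32}\ge1.39$ and $F_{100}\ge1.48$. The bound is too weak to show a gain for $b=1$, and we treat this case with other protocols.

\subsection*{Properties of $C_1(\pi)$}
For one bit per user, we have:
\begin{enumerate} \setcounter{enumi}{2}
\item \label{prop:strict} $C_1(\pi)>C(\pi)$ for every $\pi>0$;
\item \label{prop:low} $C_{\text{FB}}(\pi)-C_1(\pi)=O(\pi^3\ln(1/\pi))$ for $\pi\to0$;
\item \label{prop:high} $C_{\text{FB}}(\pi)-C_1(\pi)\to0$ for $\pi\to\infty$.
\end{enumerate}
We write the bits as $w_k=\pm1$. To prove Property~\ref{prop:strict}, take $K=2J$ users and $n=2$, and let $\alpha=\sqrt{\pi/(2J)}$. User $k$ first sends $\alpha w_k$. It then sends $\pm\alpha(w_k-\alpha Y_1/(1+\pi))$, where the first $J$ users take the plus sign and the others the minus sign. The energy is
\begin{align}
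  \mathcal{E}=2\pi-\Delta, \qquad \Delta=\frac{\pi^2}{2J(1+\pi)}.
\end{align}
The terms with $Y_1$ cancel in the channel. Hence $(Y_1+Y_2)/\sqrt2$ and $(Y_1-Y_2)/\sqrt2$ are independent, and each is distributed as $J^{-1/2}\sum_{k=1}^J(\sqrt\pi\,w_k+Z'_k)$. Let $D_J$ be the relative entropy between this sum and a Gaussian variable of the same mean and variance. We obtain
\begin{align} \label{eq:H-strict}
  2J\ln2-H=C(\pi)-2D_J.
\end{align}

Bobkov et al.~\cite{BCG13} showed that $D_J=\mu_3^2/(12J)+o(1/J)$ for independent and identically distributed summands with a finite fourth moment, finite differential entropy, and skewness $\mu_3$. Our summands are symmetric, so $D_J=o(1/J)$. Now spend the saved energy on the completion, i.e., set $S=\pi+\Delta/n'$ and choose $n'$ to give equality in \eqref{eq:conditions}. For large $J$ we have $\Delta/n'\le1$, and therefore $\ln(1+S)\ge C(\pi)+\Delta/(n'(2+\pi))$. Equation \eqref{eq:H-strict} becomes
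\begin{align}
  2J\ln2 \ge \frac{2+n'}{2}\,C(\pi)+\frac{\Delta}{2(2+\pi)}-2D_J.
\end{align}
The last two terms have a positive sum for large $J$, and \eqref{eq:completion} gives Property~\ref{prop:strict}.

To prove Property~\ref{prop:low}, let $\pi$ be small and fix $L\ge1/\pi$. A \emph{sweep} has $L$ steps, one for each mode and all with gain $s$. By \eqref{eq:step}, its average power is $\pi$ if $s\in[\pi,2\pi]$ solves
\begin{align} \label{eq:sweep}
  s\left(1-\frac{L-1}{2L}\cdot\frac{s}{1+s}\right)=\pi.
\end{align}
Expanding \eqref{eq:sweep} gives $\ln(1+s)=\pi+O(\pi^3)$.

Take $K\ge L/s$ users. Let $m_k$ be the current posterior mean of $w_k$, let $v_k=1-m_k^2$, and call user $k$ \emph{active} if $v_k\ge4s$. As long as there are at least $L$ active users, the first $L$ of them perform a new sweep with $\theta_k=(w_k-m_k)/\sqrt{v_k}$. By \eqref{eq:parallel}, the bits are conditionally independent after each sweep.

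Consider one user in one sweep and drop the index $k$. Let $M(t)$ be the MMSE of $\theta$ given $\sqrt t\,\theta+Z$, and let $\mu$ be the corresponding posterior mean of $w$. The sweep delivers the information $\frac12\int_0^sM(t)\,dt$ about $w$~\cite{GSV05}, and $-M'(t)$ is the second moment of the posterior variance $(1-\mu^2)/v$~\cite{GWSV11}. Since $\Var(\mu^2)\le4\Var(\mu)=4v(1-M)$, we have
\begin{align}
  -M' \le M^2+4(1-M)/v.
\end{align}
The function $\psi(t)=1/(1+t)-M(t)$ is nonnegative, vanishes at $t=0$, and thus satisfies $\psi'\le4(t+\psi)/v$. Gr\"onwall's inequality gives $\psi(t)\le2et^2/v$ for $t\le s\le v/4$. The information is therefore at least
\begin{align} \label{eq:sweep-info}
  \tfrac12\ln(1+s)-s^2\gamma, \quad\text{where } \gamma=s/v\le1/4.
\end{align}

We next bound the expected sum $\Gamma$ of the $\gamma$ over all sweeps of this user. Each sweep adds $\gamma+\sqrt\gamma\,Z'$ to $\ell=w\tanh^{-1}(m)$, where $Z'$ is standard Gaussian and independent of $w$ and the past. So $\Gamma$ is the mean of the final $\ell$. An active user has $|\ell|\le\frac12\ln(1/s)$. Moreover, the mean square of the last increment is at most the expected sum of all squared increments, which is at most $2\Gamma$. We obtain $\Gamma\le\frac12\ln(1/s)+\sqrt{2\Gamma}$, and hence
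\begin{align}
  \Gamma\le\ln(1/s)+2.
\end{align}
This argument applies first to a bounded number of sweeps, and then in general by monotone convergence. It also shows that $n$ is finite, because $\gamma\ge s$.

A sweep takes one channel use per participant, so summing \eqref{eq:sweep-info} gives
\begin{align}
  K\ln2-H\ge\frac n2\ln(1+s)-Ks^2\left(\ln(1/s)+2\right).
\end{align}
Fewer than $L$ users are active at the end, and each of the others has a bit value of posterior probability less than $2s$. Thus $H/K=O(\pi\ln(1/\pi))$. Since $\ln(1+s)/C(\pi)=1+O(\pi)$, we arrive at
\begin{align}
  n+\frac{2H}{C(\pi)}\le\frac{2K}{\ln(1+s)}\left[\ln2+O\left(\pi^2\ln(1/\pi)\right)\right].
\end{align}
The bound \eqref{eq:completion2} now gives $C_1(\pi)\ge\pi-O(\pi^3\ln(1/\pi))$, and Property~\ref{prop:low} follows by \eqref{eq:CFB-limits} and Property~\ref{prop:order}.

Property~\ref{prop:high} requires a different idea, because a sweep carries at most one bit per real channel use. We treat the channel output as a long binary number. Its lower digits carry sums from which new users learn bits that the receiver has not yet decoded. These users later transmit coherently to form the upper digits, and each of them reveals its bit gradually over many channel uses. Appendix~\ref{app:high} gives the construction and the proof.

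Property~\ref{prop:low} shows that one-bit users can operate at a small sum-rate $R$ with the energy per bit $(1+O(R^2\ln(1/R)))\ln2$, while long messages without feedback need at least $(1+R/2)\ln2$. Property~\ref{prop:high} shows that their power gain $(e^{C_1}-1)/\pi$ is unbounded, and that its ratio to $\lambda^*$ tends to one as $\pi\to\infty$.

Finally, consider the fraction $(C_1-C)/(C_{\text{FB}}-C)$ of the feedback gain that one bit retains. The function $C_1(\pi)$ is continuous because it is nondecreasing and, by idling, $C_1(\pi)/\pi$ is nonincreasing. The fraction is thus continuous and positive, and it tends to one at both ends. It is therefore bounded below by a positive constant that does not depend on $\pi$.

\section{Conclusions}
\label{sec:conclusions}
With noiseless feedback and a constraint on the expected power, a massive number of one-bit users was shown to outperform long messages without feedback at every power. The one-bit users asymptotically obtain the entire feedback gain at low and at high power. The factor 1.537 is approached to within $O(1/b)$ with $b$ bits per user.

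It remains open whether $C_1(\pi)=C_{\text{FB}}(\pi)$ for all $\pi$, and we know of no converse that separates the two. We also remark that the codes are not practical. They use exact posteriors, and they occasionally ask a user for far more than its average energy. The second feature cannot be avoided entirely, since a fixed limit on a user's energy in every realization keeps its error probability away from zero.

\appendices
\section{Completion Bound}
\label{app:completion}
The proof has three parts. The first is a version of the fact that most projections of a weakly correlated vector are nearly Gaussian~\cite{Sudakov78,DF84}. The second removes strong correlations with a few extra observations, in the spirit of~\cite{Montanari08,Eldan20}. The third corrects the last errors by group testing~\cite{Dorfman43}.

\subsection*{Nearly Gaussian Sums}
Fix $S,\delta>0$. Let $w\in\{\pm1\}^N$ be random with mean $m$ and covariance $\Sigma$. Write $V=\tr\Sigma$ and $e=(w-m)/\sqrt V$, and let $\|\Sigma\|$ be the largest eigenvalue. We claim that, if $N$ is large enough in terms of $S$ and $\delta$, and if
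\begin{align} \label{eq:regular}
  V\ge\delta N, \qquad \|\Sigma\|\le\sqrt N
\end{align}
then there is a $g\in\{\pm1\}^N$ for which
\begin{align} \label{eq:projection}
  I\big(w;\sqrt S\,g^Te+Z\big)\ge\tfrac12\ln(1+S)-\delta.
\end{align}

It suffices to treat an arbitrary sequence of distributions that satisfy \eqref{eq:regular} with $N\to\infty$. Let $e'$ be an independent copy of $e$. We have $\E{\|e\|^2}=1$ and $\|w-m\|^2=N+\|m\|^2-2m^Tw$, so that
\begin{align}
  \Var\left(\|e\|^2\right)=\frac{4m^T\Sigma m}{V^2}\le\frac{4}{\delta^2\sqrt N}, \qquad
  \E{(e^Te')^2}=\frac{\tr\Sigma^2}{V^2}\le\frac{1}{\delta\sqrt N}.
\end{align}
Hence $\|e\|^2\to1$ and $\|e-e'\|^2\to2$ in probability.

Let $\phi_g$ be the characteristic function of $g^Te$. For a uniform $g$, the averages of $\phi_g(t)$ and $|\phi_g(t)|^2$ are $\E{\prod_k\cos(te_k)}$ and $\E{\prod_k\cos(t(e_k-e'_k))}$. The entries of $e$ and $e-e'$ have magnitude at most $2/\sqrt{\delta N}$, and $|\cos x-\exp(-x^2/2)|\le x^4$. The two averages therefore tend to $\exp(-t^2/2)$ and $\exp(-t^2)$. By dominated convergence, we can choose the $g$ so that
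\begin{align}
  \int\left|\phi_g(t)-\exp(-t^2/2)\right|^2\exp(-t^2)\,dt\to0.
\end{align}
The $\phi_g$ are 1-Lipschitz, so they converge pointwise and $g^Te$ tends in distribution to a standard Gaussian variable. The claim follows because mutual information is lower semicontinuous under weak convergence.

\subsection*{Decoding Most Bits}
Let $\delta<\frac12\ln(1+S)$ and let $N$ be a large multiple of $K$. Run $N/K$ copies of the given protocol, one after the other and with different users. Then make one pass for each of the $b$ bit positions. In a pass, let $w\in\{\pm1\}^N$ be the bits in that position, and let $m$, $\Sigma$, and $V$ refer to their posterior given all outputs so far. Every user can compute these quantities. The pass ends when $V<\delta N$. Until then, each channel use is of one of two kinds.
\begin{itemize}
\item If $\|\Sigma\|\le\sqrt N$, then user $k$ sends $\sqrt{S/V}\,g_k(w_k-m_k)$ with $g$ as in \eqref{eq:projection}. The conditional expected energy is $S$.
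\item Otherwise, user $k$ sends $u_k(w_k-m_k)$, where $u$ is a unit eigenvector for $\|\Sigma\|$. The conditional expected energy is at most one. Linear estimation shows that $V$ decreases in conditional expectation by at least $\|\Sigma\|^2/(1+\|\Sigma\|)\ge\sqrt N/2$.
\end{itemize}
The process $V$ is a supermartingale with values in $[0,N]$, so a pass has on average at most $2\sqrt N$ uses of the second kind. The posterior entropy of all $Nb$ bits is also a nonnegative supermartingale. It has mean $NH/K$ before the first pass, and each use of the first kind decreases it in conditional expectation by at least the right-hand side of \eqref{eq:projection}. The expected number of such uses in all passes together is thus at most
\begin{align}
  \frac{NH/K}{\frac12\ln(1+S)-\delta}.
\end{align}
At the end of a pass, the receiver decides on the sign of each $m_k$. The expected number of wrong decisions is at most $V/2<\delta N/2$.

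Given $\epsilon>0$, choose $\delta$ small and then $N$ large. By \eqref{eq:conditions}, we obtain a protocol whose expected length, energy, and number of wrong bits, all per user, are at most
\begin{align} \label{eq:per-user}
  \tau+\epsilon, \qquad \pi\tau+\epsilon, \qquad \epsilon
\end{align}
respectively, where $\tau=(n+n')/K$.

\subsection*{Decoding All Bits}
Run many copies of the last protocol, with $J$ users in total. The length is at most $(\tau+2\epsilon)J$ with probability tending to one as $J\to\infty$. Each user knows from the feedback which of its bits were decided wrongly. We correct each bit position in rounds $j=0,1,\dots,\lceil\ln J\rceil$. Suppose the expected number of wrong bits in this position before round $j$ is at most $\epsilon_jJ$, where $\epsilon_j=4^{-j}\epsilon$.

In round $j$, divide the users into $\lceil\sqrt{\epsilon_j}J\rceil$ groups of size at most $2/\sqrt{\epsilon_j}$, and let $a=\epsilon_j^{-1/4}$. Each group gets one channel use, in which its members with wrong bits send $a$ and the others send zero. If the output exceeds $a/2$, then each member repeats its signal in a channel use of its own. The receiver flips that member's bit if this output also exceeds $a/2$.

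For small $\epsilon$ and all $j$, we have $q=\Pr[Z>a/2]\le\epsilon_j/8$. A bit is wrong after the round with probability at most $2q\le\epsilon_{j+1}$, which continues the induction. The expected energy of the round is at most $2\sqrt{\epsilon_j}J$, and its expected length is at most
\begin{align}
  \lceil\sqrt{\epsilon_j}J\rceil+2\sqrt{\epsilon_j}J+qJ\le4\sqrt{\epsilon_j}J+1.
\end{align}
After the last round, the expected number of wrong bits is at most $4^{-\ln J}J\to0$. All corrections together have expected energy at most $4b\sqrt\epsilon J$. By Markov's inequality, they take more than $\epsilon^{1/4}J$ channel uses with probability at most $8b\epsilon^{1/4}+o(1)$.

Now stop at the fixed length $\lceil(\tau+2\epsilon+\epsilon^{1/4})J\rceil$, which can only reduce the energy. Let $J\to\infty$ and let $\epsilon\to0$ sufficiently slowly. We obtain codes with length $(\tau+o(1))J$, total energy at most $(\pi\tau+o(1))J$, and vanishing error probability. To equalize the expected energies, begin with one idle channel use and let its output select a uniform cyclic shift of the users' roles. Appending $o(J)$ idle channel uses then meets the power constraints. Two such real codes give the complex sum-rate $2b\ln2/\tau$, which is \eqref{eq:completion}.

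\section{High Power}
\label{app:high}
We prove Property~\ref{prop:high}. Fix $0<\epsilon<1/2$, let $\sigma=2/\epsilon$, and let $h(Z)$ be the differential entropy of a standard Gaussian variable. The protocol combines cooperation across blocks~\cite{CoverLeung81} with the computation of sums by the channel~\cite{Nazer07}. The martingale \eqref{eq:martingale} below is a discrete form of the posterior mean of a bit in white noise, cf.~\cite{PPV11,Eldan20}.

\subsection*{Forming a Codeword from Bits}
Rounding $(\sigma-1)Z$ gives an integer variable with second moment less than $\sigma^2$ and entropy at least $h(Z)+\ln(\sigma-1)>h(Z)+\ln\sigma-\epsilon$. Truncate this variable and count typical sequences. We obtain a $B$ such that, for every large $L$, there are an integer $D$ and a one-to-one map from \emph{seeds} $z\in\{0,1\}^D$ to \emph{codewords} $u(z)\in\mathbb{Z}^L$ with
\begin{align} \label{eq:codebook}
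  |u_i|\le B, \qquad \|u\|^2\le L\sigma^2, \qquad \frac DL\ln2\ge h(Z)+\ln\sigma-\epsilon.
\end{align}
Let $\eta=2(1-\epsilon)^2\ln2/(L\sigma^2)$, and fix $L$ so large that $B\sqrt\eta\le\epsilon^2/2$.

Let $s_1,\dots,s_L$ be uniform signs and let $\xi$ be uniform on $[-1,1]$, all independent. In this subsection, expectations are over $s$ and $\xi$ only. For a fixed codeword $u$, define $m_0=0$, $v_i=\E{1-m_i^2}$, and
\begin{align} \label{eq:martingale}
  m_i=m_{i-1}+s_i\kappa_i(1-m_{i-1}^2), \qquad \kappa_i=u_i\sqrt{\eta/v_{i-1}}.
\end{align}
We show by induction that $|m_i|<1$ and $v_i\ge\epsilon^2$. Let $H_2(m)$ be the entropy of a sign with mean $m$, so that $H_2''(m)=-1/(1-m^2)$ and $H_2(m)\le\sqrt{1-m^2}\,\ln2$. The induction hypothesis gives $|\kappa_i|\le\epsilon/2$. Every $m$ between the two possible values of $m_i$ then satisfies $|m|<1$ and $1-m^2\ge(1-\epsilon)(1-m_{i-1}^2)$. Taylor's theorem gives
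\begin{align}
  \E{H_2(m_{i-1})}-\E{H_2(m_i)}\le\frac{\kappa_i^2v_{i-1}}{2(1-\epsilon)}=\frac{\eta u_i^2}{2(1-\epsilon)}.
\end{align}
By \eqref{eq:codebook}, these losses add up to at most $(1-\epsilon)\ln2$. Hence $\epsilon\ln2\le\E{H_2(m_i)}\le\sqrt{v_i}\,\ln2$, which completes the induction.

Let $f$ be the sign of $m_L-\xi$. Since $m_i$ is a martingale, we have $\E{f\,|\,s_1,\dots,s_i}=m_i$. It follows that
\begin{align} \label{eq:x}
  x_i=\frac{s_i(f-m_{i-1})}{\sqrt{\eta v_{i-1}}} \quad\text{satisfies}\quad \E{x_i}=u_i, \quad \E{x_i^2}=\frac1\eta.
\end{align}
There are finitely many seeds. We can thus partition the space of $(s,\xi)$ into finitely many cells $c=1,\dots,M$ of probabilities $p_c>0$, such that in cell $c$ the vector $s$ is fixed and $f$ is a fixed function $f_c(z)$ of the seed.

Suppose that, for some $G>0$ and every $c$, there are $g_c=\lceil Gp_c\rceil$ users who know the bit $f_c(z)$. Once $u_1,\dots,u_{i-1}$ are public, each of them can compute the value of $x_i$ in its cell and send $p_cx_i/g_c$. By \eqref{eq:x}, these signals add up to exactly $u_i$, and their total energy is at most $1/(\eta G)$.

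\subsection*{Copying Bits}
Let $r$ be a large integer, let $\Delta>0$, and define
\begin{align}
  d=\lceil4\log_2r\rceil, \quad t=\lfloor\log_2(\epsilon r/4)\rfloor, \quad G=(1-\epsilon)rL, \quad a=\Delta\,2^{r+2d}
\end{align}
and
\begin{align} \label{eq:P}
  P=\frac{a^24^t}{\eta G}=\frac{\Delta^2\,4^{r+2d+t}\sigma^2}{2(1-\epsilon)^3\,r\ln2}.
\end{align}
Choose the smallest $r$ for which $\Delta=\epsilon$ gives $(1+2\epsilon)P\ge\pi$, and then reduce $\Delta$ until $(1+2\epsilon)P=\pi$. Increasing a large $r$ by one multiplies $P$ by at most 256. For $\pi\to\infty$, we thus have $\epsilon/16\le\Delta\le\epsilon$ and $2r\ln2=(1+o(1))\ln\pi$. The numbers $L$, $D$, and $M$ stay fixed in this limit.

From now on, we view bits as digits in $\{0,1\}$. A \emph{word} is an integer $A$ with $r+2d$ binary digits, each of which is the message of a different user. Let $A'=\lfloor A/2^d\rfloor$, and suppose the number $A'+\Phi$ is public, where
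\begin{align} \label{eq:Phi}
  \Phi=\sum_{l=1}^r2^{l-1}y_l, \qquad y_l\in\{0,1,\dots,D\}.
\end{align}
Once $y_1,\dots,y_{l-1}$ are public, so is $A'$ modulo $2^{l-1}$. The user who holds the $l$th lowest digit of $A'$ then knows $A'$ modulo $2^l$, and it can compute $y_l$ modulo 2. We say that this user has a \emph{copy} of $y_l$ modulo 2. Once all $y_l$ are public, so is $A'$.

\subsection*{The Protocol}
Every channel use has a new word $A$, and its inputs add up to
\begin{align} \label{eq:format}
  \Delta\left(A+2^d\Phi+2^{r+2d}Q+2^{r+2d+t}U\right)
\end{align}
plus a known constant. Here $\Phi$ is as in \eqref{eq:Phi}, $Q$ has $t$ binary digits, and $U$ is an integer. Terms that are not specified below are zero. A digit $y$ of weight $\omega$ in \eqref{eq:format} is sent as $\omega(y-1/2)$. If $g$ users know $y$, then they share this amplitude equally and spend the total energy $\omega^2/(4g)$.

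A \emph{batch} consists of $L$ channel uses. Its $U$-values are the codeword of a seed that is formed by $D$ new users, and its $Q$-digits are the messages of $Lt$ new users. The codeword is sent by means of $g_c$ copies of each $f_c(z)$, as described above. The $j$th lowest digit of each $Q$ is sent by $2^j$ users who have copies of it. For large $r$, the number of copies that a batch needs is at most
\begin{align} \label{eq:copies}
  G+M+2^{t+1}L\le rL.
\end{align}
A \emph{frame} consists of $r$ batches, and there are frames $1,\dots,2r$. The copies are made in two stages.
\begin{enumerate}
\item \emph{Parities.} The protocol begins with two channel uses for every batch position $j\in\{1,\dots,r\}$ and every set $\mathcal{I}\subseteq\{1,\dots,D\}$ with $|\mathcal{I}|\ge2$. In the first, $y_l=\sum_{k\in\mathcal{I}}z_k$, where $z$ is the seed of batch $j$ in the $l$th odd frame, and each summand is sent by its owner. The second does the same for the even frames. By the end of frame $\nu-2$, or from the start if $\nu\le2$, every parity of every seed of frame $\nu$ is therefore known to a separate user.
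\item \emph{Copies.} The $\Phi$-values in frame $\nu-1$ prepare frame $\nu$. For $\nu=1$, we insert a frame 0 of $rL$ channel uses with $Q=U=0$. Each channel use makes one of the required copies for all $r$ batches at once: $y_l$ is the bit to be copied for batch $l$. By \eqref{eq:copies}, there are enough channel uses. A future $Q$-digit is sent by its owner. A bit $f_c(z)$ is sent through its Walsh expansion
\begin{align}
  f_c(z)=\sum_{\mathcal{I}}\hat f_c(\mathcal{I})\,(-1)^{\sum_{k\in\mathcal{I}}z_k}
\end{align}
where each nonconstant term is contributed by the user who knows that parity. Since $\sum_{\mathcal{I}}\hat f_c(\mathcal{I})^2=1$, the digit $(1+f_c(z))/2$ with weight $\omega$ costs at most $\omega^2/4$.
\end{enumerate}
The copies for batch $l$ of a frame become available when batches $1,\dots,l-1$ of that frame have been read, which is when they are needed. No user has two roles in one channel use.

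After each channel use, the receiver and the users subtract the known constant, divide by $\Delta$, and round. They read $U$, $Q$, and $A'+\Phi$ from the resulting integer. If the $U$-values read so far in a batch do not begin any codeword, then the senders of that codeword stay silent.

\subsection*{Energy and Rate}
Let $T$ be $Z/\Delta$ rounded to the nearest integer. Call a channel use \emph{good} if
\begin{align}
  0\le(A\bmod2^d)+T<2^d, \qquad \lfloor A/2^{r+d}\rfloor<2^d-D.
\end{align}
The first condition confines the noise to the $d$ lowest digits. Since $\Phi<D\,2^r$, the second prevents a carry into $Q$. If all uses are good, then induction over time shows that all readings and all copies are correct. The outputs and the $T$-values then determine every message.

A use fails to be good with probability at most $(\E{|T|}+D)2^{-d}=O(r^{-4})$. The length is $n=2r^2L+O(r)$, so all uses are good with probability $1-O(r^{-2})$. Every use introduces a word, and all but $O(r)$ uses belong to a batch. We therefore have
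\begin{align} \label{eq:K-high}
  K/n=r+2d+t+D/L-o(1).
\end{align}
Adding a uniform dither to $T$ gives $H(T)\le h(Z)+\ln(1+1/\Delta)$. It follows that
\begin{align} \label{eq:H-high}
  \frac Hn\le H(T)+\frac{\ln2+O(r^{-2})K}{n}\le h(Z)-\ln\Delta+\epsilon+o(1).
\end{align}

Next, consider the energy of one channel use. The terms $A$ and $\Phi$ together cost at most $a^2/6$ for large $r$, and $Q$ costs $\sum_{j=1}^ta^24^{j-1}/(4\cdot2^j)\le a^22^t/8$. The sum is at most $a^22^t/4$, which is at most $\epsilon P$ because $2^t>\epsilon r/8$ and $\sigma=2/\epsilon$. The term $U$ costs at most $P$ if all earlier uses were good. It always costs at most $4P/\epsilon^2$, because $|x_i|\le2/(\epsilon\sqrt\eta)$ even for a wrong copy. For large $\pi$, we thus have $\mathcal{E}\le n(1+2\epsilon)P=n\pi$.

Finally, apply \eqref{eq:completion2}. The ratio $H/n$ is bounded and $2(K/n)\ln2=(1+o(1))C(\pi)$. Using \eqref{eq:codebook}, \eqref{eq:K-high}, and \eqref{eq:H-high}, and then \eqref{eq:P}, we obtain
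\begin{align}
  C_1(\pi) & \ge \frac{2K\ln2}{n}-\frac{2H}{n}-o(1) \nonumber \\
  & \ge \ln\left(\Delta^2\,4^{r+2d+t}\sigma^2\right)-4\epsilon-o(1) \nonumber \\
  & = \ln\pi+\ln\ln\pi+\ln\frac{(1-\epsilon)^3}{1+2\epsilon}-4\epsilon-o(1).
\end{align}
Since $\epsilon$ was arbitrary, Property~\ref{prop:high} follows by \eqref{eq:CFB-limits} and Property~\ref{prop:order}.

\begin{thebibliography}{21}
\bibitem{Kramer21} G.~Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901, 2021.
\bibitem{Thomas87} J.~A. Thomas, ``Feedback can at most double Gaussian multiple access channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~5, 1987.
\bibitem{Ozarow84} L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.
\bibitem{Kramer02} G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
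\bibitem{Sula20} E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020.
\bibitem{Chen17} X.~Chen, T.-Y. Chen, and D.~Guo, ``Capacity of Gaussian many-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.
\bibitem{Polyanskiy17} Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
\bibitem{Zadik19} I.~Zadik, Y.~Polyanskiy, and C.~Thrampoulidis, ``Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.
\bibitem{Hsieh22} K.~Hsieh, C.~Rush, and R.~Venkataramanan, ``Near-optimal coding for many-user multiple access channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~1, 2022.
\bibitem{PPV11} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Minimum energy to send $k$ bits through the Gaussian channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
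\bibitem{OzarowWyner90} L.~H. Ozarow and A.~D. Wyner, ``On the capacity of the Gaussian channel with a finite number of input levels,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~6, 1990.
\bibitem{BCG13} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, ``Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem,'' \emph{Ann. Probab.}, vol.~41, no.~4, 2013.
\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{GWSV11} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{Sudakov78} V.~N. Sudakov, ``Typical distributions of linear functionals in finite-dimensional spaces of high dimension,'' \emph{Soviet Math. Dokl.}, vol.~19, 1978.
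\bibitem{DF84} P.~Diaconis and D.~Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol.~12, no.~3, 1984.
\bibitem{Montanari08} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{Eldan20} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, vol.~176, 2020.
\bibitem{Dorfman43} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, 1943.
\bibitem{CoverLeung81} T.~M. Cover and C.~S.~K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~3, 1981.
\bibitem{Nazer07} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
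\end{thebibliography}

\end{document}
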